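# A SHORT PROOF OF A CORRECTED FRITZ JOHN CONDITION IN MULTIFUNCTION OPTIMIZATION WITH PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Fritz John theorem of Khanh and Luu, with three assumptions made explicit that its original proof uses tacitly. They are semicontinuity at the optimal parameter, local Lipschitz continuity of the equality constraint in the state, and an interiority condition on the domain of the derivatives. The theorem is false as printed, and examples show that none of the three assumptions can be omitted.

*Key words and phrases.* Multifunction optimization, Fritz John and Kuhn-Tucker conditions, Clarke derivative, convexlikeness.

## 1. Introduction

Ioffe and Tihomirov [5] proved a multiplier rule for problems that are smooth in a state variable and convex in a parameter; see [2] for later developments. Vector problems of this kind were treated in [9], and Corley [3] obtained a Fritz John condition for multifunctions. Khanh and Luu [7, Theorem 1] combined the two settings.

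The aim of this note is a simpler proof of their theorem. The printed statement cannot be proved, since it is false for three independent reasons (Section 3). We prove its full conclusion after adding only assumptions on which the argument in [7] already relies. One printed assumption is dropped.

We keep the scheme of [5, 7], in which a convex set is separated from the origin. Two choices shorten it.

- We mix the optimal parameter with a competitor in the fixed ratio $1:t$ and correct only the state. The two upper bounds that arise then cancel exactly. This removes the auxiliary scalar variable and the estimates (22)–(27) of [7].
- We treat objective and constraint as one multifunction and do not subtract the constraint value, as is customary for single-valued problems [6, 10]. Feasibility and descent become one inequality. This removes the bidual cone and the weak\* compactness argument of [7].

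In place of Lusternik's theorem we write out the short iteration of Graves [4]. A proof by iteration and separation for smooth single-valued problems is given in [11]. We know of no other proof of the set-valued theorem, but we could not consult the sequel [8].

Let $X,Y,Z,W$ be real Banach spaces, $B_X$ the open unit ball of $X$, and $U$ a set. Let $K\subset Y$ and $M\subset Z$ be convex cones that contain zero and have interior points. Given $F:X\times U\rightsquigarrow Y$, $G:X\times U\rightsquigarrow Z$ and $p:X\times U\to W$, consider

$$\min F(x,u),\qquad G(x,u)\cap(-M)\ne\emptyset,\qquad p(x,u)=0.\tag{$\tilde P$}$$

Let $(x_0,u_0)$ be feasible and $f_0\in F(x_0,u_0)$. The triple $(x_0,u_0;f_0)$ is a *local weak minimum* if $F(x,u)-f_0$ misses $-\operatorname{int}K$ for all feasible $(x,u)$ with $x$ in some neighborhood of $x_0$. No restriction is placed on $u$.

The *Clarke derivative* $D\mathcal F(x_0;f_0)$ of $\mathcal F:X\rightsquigarrow Y$ is defined by its graph. A pair $z\in X\times Y$ lies in this graph if, whenever $q_n\to(x_0,f_0)$ in $\operatorname{gr}\mathcal F$ and $t_n\to0^+$, there are $z_n\to z$ with $q_n+t_nz_n\in\operatorname{gr}\mathcal F$. The graph is a convex cone containing zero [1, Chapter 4]. The following notions are those used in [7].

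**Definition 1.** $\mathcal F$ is *uniformly $K$-differentiable* at $(x_0;f_0)$ if for each $v\in\operatorname{dom}D\mathcal F(x_0;f_0)$ and each neighborhood $V$ of $0\in Y$ there is $\delta>0$ such that
$$t^{-1}(f-f_0)-f'\in V-K$$
whenever $0<t<\delta$, $\|\xi-v\|<\delta$, $f\in\mathcal F(x_0+t\xi)$ and $f'\in D\mathcal F(x_0;f_0)v$.

**Definition 2.** Let $\mathcal F$ map $U$ to subsets of a vector space ordered by a convex cone $\mathcal K$, and let $U_1,U_2\subset U$. Then $\mathcal F$ is *$\mathcal K$-convexlike in $(U_1,U_2)$* if
$$\gamma\mathcal F(U_1)+(1-\gamma)\mathcal F(U_2)\subset\mathcal F(U)+\mathcal K\qquad(0\le\gamma\le1).$$

**Definition 3.** Let $\emptyset\ne T\subset\mathcal F(x_0)$. Then $\mathcal F:X\rightsquigarrow Y$ is *$K$-strong lower semicontinuous ($K$-s.l.s.c.) with $T$* at $x_0$ if, for each neighborhood $V$ of $0\in Y$ and all $x$ close enough to $x_0$, some $f\in\mathcal F(x)$ satisfies $f-T\subset V-K$.

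Throughout, fix $g_0\in G(x_0,u_0)\cap(-M)$. Let $F'$ and $G'$ be the Clarke derivatives of $F(\cdot,u_0)$ at $(x_0;f_0)$ and of $G(\cdot,u_0)$ at $(x_0;g_0)$. With $K^*$ and $M^*$ the cones of continuous linear functionals nonnegative on $K$ and $M$, put
$$A=p_x(x_0,u_0),\qquad D=\operatorname{dom}F'\cap\operatorname{dom}G',\qquad M_0^*=\{\mu\in M^*:\langle\mu,g_0\rangle=0\}.$$

## 2. Main results

**Theorem 1** (Fritz John condition). *Let $(x_0,u_0;f_0)$ be a local weak minimum of $(\tilde P)$. Suppose that*

(i) *$p(\cdot,u_0)$ is continuously differentiable at $x_0$ and $AX=W$;*

(ii) *$F(\cdot,u_0)$ is uniformly $K$-differentiable at $(x_0;f_0)$, and $G(\cdot,u_0)$ is uniformly $M$-differentiable at $(x_0;g_0)$;*

(iii) *for every $u\in U$, including $u_0$, $F(\cdot,u)$ is $K$-s.l.s.c. with $F(x_0,u)$ and $G(\cdot,u)$ is $M$-s.l.s.c. with $G(x_0,u)$ at $x_0$;*

(iv) *$(F,G,p)(x,\cdot)$ is $K\times M\times\{0\}$-convexlike in $(U,\{u_0\})$ for $x$ near $x_0$, and in $(U,U)$ for $x=x_0$;*

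(v) *each $p(\cdot,u)$ is Lipschitz near $x_0$, where the constant and the neighborhood may depend on $u$;*

(vi) *$A(D\cap B_X)$ has an interior point.*

*Then there is a nonzero $(\lambda,\mu,\nu)\in K^*\times M_0^*\times W^*$ such that, for all $(v,u)\in X\times U$,*
$$\langle\lambda,F'v+F(x_0,u)-f_0\rangle+\langle\mu,G'v+G(x_0,u)-g_0\rangle+\langle\nu,Av+p(x_0,u)\rangle\subset\mathbb R_+.\tag{1}$$

The additions to [7, Theorem 1] are (v), (vi) and the case $u=u_0$ of (iii). The dropped assumption is that $F(\cdot,u_0)$ and $G(\cdot,u_0)$ be $(-K)$-s.l.s.c. with $f_0$ and $(-M)$-s.l.s.c. with $g_0$.

*Proof.* Let $Q=K\times M$. In $Y\times Z$ write $a\le b$ if $b-a\in Q$, and $a<b$ if $b-a\in\operatorname{int}Q$. Put
$$H(x,u)=(F(x,u)-f_0)\times G(x,u),\qquad H'v=F'v\times G'v,\qquad h_0=(0,g_0)\le0.$$
Since $\operatorname{int}Q$ is open and $\operatorname{int}Q+Q\subset\operatorname{int}Q$, assumptions (ii) and (iii) give the following.

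(a) If $h'\in H'v$ and $h'<a$, there is $\delta>0$ such that $t^{-1}(h-h_0)<a$ whenever $0<t<\delta$, $\|\xi-v\|<\delta$ and $h\in H(x_0+t\xi,u_0)$.

(b) If $H(x_0,u)$ has an element $k<b$, then so does $H(x,u)$ for all $x$ near $x_0$. In particular, $H(x,u_0)\neq\emptyset$ near $x_0$.

Let $C=C_1+C_2$, where
$$\begin{aligned}C_1&=\{(a,Av):v\in X,\ h'<a\text{ for some }h'\in H'v\},\\ C_2&=\{(b,p(x_0,u)):u\in U,\ k<b\text{ for some }k\in H(x_0,u)\}.\end{aligned}$$
The set $C_1$ is convex because $H'$ has a convex graph, and $C_2$ is convex by (iv). Both are nonempty.

*Step 1. If $Av+p(x_0,u)=0$, then for small $t>0$ there are points $x_t=x_0+tv_t$ with $v_t\to v$ as $t\to0^+$ and*
$$p(x_t,u_0)+t\,p(x_t,u)=0.\tag{2}$$

By the open mapping theorem there is $c>0$ such that each $w\in W$ has an $A$-preimage of norm at most $c\|w\|$. On the ball $\|\xi-v\|\le1$ put
$$P_t(\xi)=t^{-1}p(x_0+t\xi,u_0)+p(x_0+t\xi,u).$$
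By (i), (v) and the mean value inequality, both $P_t(v)$ and the Lipschitz constant of $P_t-A$ tend to zero with $t$. Take $t$ so small that $\|P_t(v)\|$ and this constant are at most $1/(2c)$. Starting from $\xi_0=v$, choose $\xi_{n+1}$ with
$$A(\xi_{n+1}-\xi_n)=-P_t(\xi_n),\qquad\|\xi_{n+1}-\xi_n\|\le c\|P_t(\xi_n)\|.$$
Then $P_t(\xi_{n+1})=(P_t-A)(\xi_{n+1})-(P_t-A)(\xi_n)$ has norm at most $\frac12\|P_t(\xi_n)\|$. By induction the steps have total length at most $2c\|P_t(v)\|\le1$. So the $\xi_n$ stay in the ball and converge to a zero $v_t$ of $P_t$, with $\|v_t-v\|\le2c\|P_t(v)\|\to0$.

*Step 2. $0\notin C$.*

Otherwise there are $(a,Av)\in C_1$ and $(-a,p(x_0,u))\in C_2$, with $v$ and $u$ as in the definitions of these sets and $Av+p(x_0,u)=0$. Take $x_t$ from Step 1. For small $t$, (a) and (b) provide $h\in H(x_t,u_0)$ and $k\in H(x_t,u)$ with $h<h_0+ta$ and $k<-a$. Hence
$$h+tk<h_0\le0.\tag{3}$$
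Apply (iv) at $x_t$, with weight $1/(1+t)$ on $u_0$ and weight $t/(1+t)$ on $u$. By (2) and (3) we obtain $u_t\in U$ such that $p(x_t,u_t)=0$ and $H(x_t,u_t)$ has an element $<0$. Thus $(x_t,u_t)$ is feasible and $F(x_t,u_t)-f_0$ meets $-\operatorname{int}K$. Since $x_t\to x_0$, this contradicts minimality.

*Step 3. $C$ has an interior point.*

Fix $e>0$ and apply (a) with $v=0$, $h'=0$ and $a=e$. For $\delta$ small the values of $H$ involved are nonempty, so (a) bounds the difference quotients of $F$ and of $G$ separately. If $\|v\|<\delta$ and $h'\in H'v$, each component of $h'$ is a limit of such quotients: take $q_n$ constant in the definition of the Clarke derivative. Hence $e-h'\in\operatorname{cl}Q$, and so $h'<a$ for all $a>e$. Therefore
$$(e+\operatorname{int}Q)\times A(D\cap\delta B_X)\subset C_1.$$
As $D$ is a cone, (vi) shows that $C_1$, and hence $C$, has an interior point.

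*Step 4. Separation.*

By Steps 2 and 3, some nonzero continuous linear functional $(\ell,\nu)$, with $\ell=(\lambda,\mu)$, is nonnegative on $C$. That is,
$$\langle\ell,h'+k+q\rangle+\langle\nu,Av+p(x_0,u)\rangle\ge0\tag{4}$$
for all $v,u$ and all $h'\in H'v$, $k\in H(x_0,u)$, $q>0$. Scaling $q$ up gives $\ell\in K^*\times M^*$, and scaling it down gives (4) with $q=0$. The choice $v=0$, $h'=0$, $u=u_0$, $k=h_0$ then yields $\langle\mu,g_0\rangle\ge0$. As $g_0\in-M$, we get $\langle\mu,g_0\rangle=0$, and (4) with $q=0$ is (1). ∎

**Remark.** Assumption (vi) holds if $\operatorname{int}D\ne\emptyset$, by the open mapping theorem. It is used only in Step 3, and *it can be omitted when $\dim W<\infty$.*

Indeed, the projection $S$ of $C$ to $W$ is convex and contains zero. If $S$ lies in a proper subspace, take $\lambda=0$, $\mu=0$ and $\nu\ne0$ vanishing on $S$. Otherwise there are finitely many $(c_i,w_i)\in C$ such that $\Delta=\operatorname{conv}\{w_i\}$ has an interior point. A large multiple $\bar c$ of any $e>0$ satisfies $c_i\le\bar c$ for all $i$. Then $(\bar c+Q)\times\Delta\subset C$, and Step 4 applies.

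The Kuhn-Tucker condition follows as in [7, Theorem 2]. We write $D$ where [7] writes $X$, in line with the convention made in the proof of Theorem 1 there. Let $M_0^{**}=\{z\in Z:\langle\mu,z\rangle\ge0\ \ \forall\mu\in M_0^*\}$.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $AD+p(x_0,U)$ is a neighborhood of zero. Suppose also that for some $(\tilde v,\tilde u)$ with $A\tilde v+p(x_0,\tilde u)=0$, the set $G'\tilde v+G(x_0,\tilde u)-g_0$ meets $-\operatorname{int}M_0^{**}$, and that $\tilde v\in D$. Then $\lambda\ne0$ in (1).*

*Proof.* Let $\lambda=0$. A nonzero $\mu\in M_0^*$ is positive on $\operatorname{int}M_0^{**}$, so (1) at $(\tilde v,\tilde u)$ forces $\mu=0$. Then $\nu$ is nonnegative on a neighborhood of zero, so $\nu=0$, a contradiction. ∎

Khanh and Luu also consider the problem $(P)$, whose inequality constraint is $G(x,u)\subset-M$. For it they strengthen convexlikeness in $(U,\{u_0\})$: the parameter produced must satisfy the required inequality for *every* element of the corresponding value of $G$. Under that assumption Step 2 gives $G(x_t,u_t)\subset-M$, so both theorems hold for $(P)$ with the same proofs.

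## 3. Remarks

The three added assumptions enter the proof in [7] as follows.

- Formula (22) there applies (iii) to a parameter $\hat u$ that may equal $u_0$.
- Lusternik's theorem is applied to $(x,\alpha)\mapsto\alpha p(x_0+x,\hat u)+(1-\alpha)p(x_0+x,u_0)$. Its hypothesis of continuous, or strict, differentiability makes this map Lipschitz near the origin. Fixing a small $\alpha\ne0$ gives (v) for $\hat u$.
- The interiority argument uses values of $F'$ and $G'$ at all points of a ball. This presupposes $\operatorname{int}D\ne\emptyset$, which implies (vi). Moreover, the set separated in [7] is a translate of our $C$, so (vi) may be replaced by any condition that makes the interiority claim of [7] true.

Each example below satisfies all the printed assumptions of [7, Theorem 1] and two of the three additions, yet admits no nonzero multiplier. In all of them $Y=Z=\mathbb R$, $K=M=\mathbb R_+$, $x_0=0$ and $f_0=0$.

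**Example 1** (the case $u=u_0$ of (iii) is needed). Let $X=\mathbb R$, $W=\{0\}$, $U=\{u_0\}$ and
$$F(x,u_0)=\{-x\},\qquad G(x,u_0)=\{x\}\ \ (x\ne0),\qquad G(0,u_0)=\{0,-1\},\qquad g_0=0.$$
The feasible states are $x\le0$, so $x_0$ is a minimum. The point $(0,-1)$ is isolated in the graph of $G$, so $F'v=\{-v\}$ and $G'v=\{v\}$. It only lowers difference quotients, so (ii) holds. The selections $-x$ and $x$ give the semicontinuity printed in [7], and (iv) holds because every value has a least element.

Condition (1) at $v=0$, with $-1\in G(0,u_0)$, gives $\mu=0$. At $v=1$ it then gives $\lambda=0$.

**Example 2** ((v) is needed). Let $X=W$, $U=[0,1]$, $u_0=0$ and
$$F(x,u)=\{-u\},\qquad G(x,u)=\{-1\},\qquad p(x,u)=x-u\,r(x).$$
For any $r:X\to X$ the data are affine in $u$, and all assumptions other than (v) hold, with $D=X$. Here $M_0^*=\{0\}$, so (1) reads
$$-\lambda u+\langle\nu,v-u\,r(0)\rangle\ge0\qquad(v\in X,\ 0\le u\le1).$$
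This forces $\nu=0$ and $\lambda=0$. It remains to choose $r$ so that $(0,0)$ is the only feasible point. For $X=\mathbb R$, take $r(0)=1$ and $r(x)=0$ otherwise.

Even Hölder continuity cannot replace (v). Let $X=c_0$ and $0<\theta<1$, and use the following variant of the familiar shift without fixed points:
$$r(s_1,s_2,\dots)=(1,|s_1|^\theta,|s_2|^\theta,\dots).$$
If $x=(s_n)$ solves $x=u\,r(x)$ with $u>0$, induction gives $s_n\ge u^{1/(1-\theta)}$ for all $n$. This is impossible in $c_0$.

**Example 3** ((vi) is needed). Let $X=W=\mathbb R\times L^1[0,1]$. Let $U$ be the convex cone of pairs $(a,b)$ such that $a\ge0$, the function $b$ is $a$-Lipschitz, and $b(1)=0$. Put $u_0=0$ and
$$\varphi(a,b)=b(0)\ \text{ on }U,\qquad\rho(a,b)=\sqrt{2a^+\|b\|_1}\ \text{ on }X,$$
where $a^+=\max(a,0)$. On $U$ we have $|b(0)|\le a$ and $|b(s)|\ge|b(0)|-as$, and integration gives $|\varphi|\le\rho$. Let $\Phi(x)=\{\rho(x)\}$ for $x\in U$ and $\Phi(x)=[0,\rho(x)]$ otherwise. Define
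$$F(x,u)=\Phi(x)+\varphi(u),\qquad G(x,u)=\{-1\},\qquad p(x,u)=x-u.$$
At a feasible point $x=u$ the objective equals $\rho(u)+\varphi(u)\ge0$, so $(0,0;0)$ is a minimum. Assumptions (i) and (v) are clear. Both (iii) and its printed version hold because $\rho(x)\to0$ as $x\to0$. Assumption (iv) holds because $\varphi$ and $p(x,\cdot)$ are affine and $\Phi(x)$ has a least element.

We claim that $\operatorname{gr}F'=\{(\alpha,0,0):\alpha\ge0\}$. Since $X\setminus U$ is dense, the cone $\operatorname{gr}\Phi$ is dense in the closed cone
$$\Gamma=\{(x,y):0\le y\le\rho(x)\}.$$
Let $z=(\alpha,\beta,y)\in\operatorname{gr}F'$. Taking $q_n=q/n$ and $t_n=1/n$ shows that $q+z\in\Gamma$ for all $q\in\operatorname{gr}\Phi$, and hence for all $q\in\Gamma$. The choice $q=0$ gives $y\ge0$. Next, $q=(1,-\beta,\rho(1,-\beta))$ gives $\beta=0$ and $y=0$. Finally, $q=(1,b,\rho(1,b))$ with $b\ne0$ gives $\alpha\ge0$.

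Conversely, let $z=(\alpha,0,0)$ with $\alpha\ge0$, and let $q_n\in\operatorname{gr}\Phi$ and $t_n>0$. Then $q_n+t_nz$ lies in $\Gamma$, hence within $t_n/n$ of a point of $\operatorname{gr}\Phi$. This proves the claim.

Thus $D=\mathbb R_+\times\{0\}$. The difference quotients of $\Phi$ in a direction $\xi$ are at most $\rho(\xi)$, which tends to zero as $\xi\to v\in D$. So (ii) holds.

Again $\mu=0$, and (1) reads
$$\lambda b(0)+\langle\nu,(\alpha-a,-b)\rangle\ge0\qquad(\alpha\ge0,\ (a,b)\in U).$$
Taking $b=0$ gives $\langle\nu,(1,0)\rangle=0$. Using $\pm b$, we then get $\lambda b(0)=\langle\nu,(0,b)\rangle$ for all Lipschitz $b$ with $b(1)=0$. The functions $b_n(s)=(1-ns)^+$ tend to zero in $L^1$ and have $b_n(0)=1$, so $\lambda=0$. By density, $\nu=0$.
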